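# Queue structure and an exact algorithm for a continuous lot streaming problem in a two-machine flow shop

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider total flow time minimization for a single lot of size $n$ in a two-machine flow shop with consistent sublots, positive processing times and positive attached setup times. We ask how often an optimal schedule lets a queue form in front of the second machine. If sublot sizes may be fractional, the answer is at most once: the sublots that wait are consecutive. Moreover, every optimal schedule has at most four phases and unimodal sublot sizes. This yields an exact algorithm for the continuous variant, which for fixed processing and setup times needs $O(\log n)$ arithmetic operations. We also determine the sharp bounds on the ratio of the setup times that guarantee a single bottleneck machine when one knows only which machine is slower. With integral sizes, an optimal schedule can have a number of queues that is linear in $n$.

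**Keywords** Lot streaming · Setup times · Flow shop · Total flow time · Pivotal sublot · Exact algorithm

**Mathematics Subject Classification** 90B35 · 90C20 · 90C26

## 1 Introduction

Lot streaming divides a production lot into sublots, so that a downstream machine can begin work before the upstream machine has finished the whole lot. If every sublot requires its own setup, the gain in overlap has to be weighed against the time lost on setups. Cheng et al. (2013) survey the resulting models.

For the makespan, the shape of optimal schedules is well understood. Without setups, the optimal fractional sizes on two machines form a geometric progression (Potts and Baker 1989), and Glass and Potts (1998) describe the critical paths for any number of machines. For two machines with attached setups, Alfieri et al. (2012) characterize the optimal schedules and solve the continuous variant in $O(n)$ time.

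For the total flow time, the shape is known in two simpler settings. On a single machine with setups, the optimal fractional sizes decrease arithmetically (Santos and Magazine 1985). On two machines without setups and with a given number of sublots, the optimal consistent sizes consist of a geometric part followed by equal sizes (Şen et al. 1998).

The problem with both two machines and setups was introduced by Bukchin et al. (2002). Their procedure for the continuous variant is built on the *single machine bottleneck* property, which requires the same machine to be the bottleneck throughout. It is optimal in special cases and a heuristic in general. Alfieri et al. (2021) note that no optimization algorithm was available for either variant. They solve the discrete variant in $O(n^6)$ time and derive Lagrangian lower bounds for it. To our knowledge, the continuous variant has remained unsolved.

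The algorithm of Alfieri et al. (2021) keeps track of the *pivotal* sublot, which is the most recent sublot that did not wait for the second machine. A pivotal sublot may be followed by a run of waiting sublots, and we call a maximal such run a *queue*. In this paper, we ask how many queues an optimal schedule can have. The question matters because the objective is a different quadratic function for each of the exponentially many patterns of waiting.

Our contribution has three parts. Let $p_1,p_2>0$ be the unit processing times and $s_1,s_2>0$ the setup times.

1. In the continuous variant, every optimal schedule has at most one queue, at most four phases, and unimodal sizes (Theorem 1). All three statements fail in the discrete variant (Proposition 1).
2. The continuous variant can be solved exactly with $O((1+np/s)^2)$ arithmetic operations, where $p$ and $s$ belong to the machine with the larger processing time. For fixed machine data, $O(\log n)$ operations suffice (Theorem 2).
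3. Optimal continuous schedules have a single bottleneck if $p_1=p_2$, if $p_1>p_2$ and $s_1\ge\frac32s_2$, or if $p_1<p_2$ and $s_1\le2s_2$ (Theorem 3). The constants $\frac32$ and $2$ are best possible, and beyond them all phases can be arbitrarily long at the same time (Theorem 4).

The arithmetic and geometric progressions that appear in the phases are familiar from the work cited above. What is new is that they can be combined only in the stated ways. We claim no priority for Theorem 3 where it overlaps the special cases of Bukchin et al. (2002).

Section 2 defines the problem and derives optimality conditions. Section 3 establishes the structure of optimal schedules, and Sect. 4 presents the algorithm. Single bottleneck schedules are treated in Sect. 5, with the proof of sharpness in Appendix A. Section 6 contains final remarks.

## 2 Problem description and basic solution properties

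A lot of size $n>0$ is processed first on machine $M_1$ and then on machine $M_2$. A schedule is a finite sequence $x=(x_1,x_2,\ldots)$ of real sublot sizes with sum $n$, the same on both machines. A sublot moves as a whole, and its setup on $M_2$ cannot begin before it has left $M_1$. With $X_i=x_1+\dots+x_i$ and $C_0=0$, sublot $i$ completes on the two machines at times

$$A_i=is_1+p_1X_i,\qquad C_i=\max\{A_i,C_{i-1}\}+s_2+p_2x_i. \tag{1}$$

We minimize $F(x)=\sum_ix_iC_i$ over the number of sublots and their sizes.

For $i\ge2$, let $w_i=(C_{i-1}-A_i)^+$ be the waiting time of sublot $i$, and let $d_i=(A_i-C_{i-1})^+$ be the idle time of $M_2$ just before it. Put $w_1=d_1=0$. Each sublot $i\ge2$ receives one of three letters:

- $W$ (waiting) if $w_i>0$;
- $I$ (idle) if $d_i>0$;
- $T$ (tight) if $w_i=d_i=0$.

These letters form the *word* of the schedule. A queue is a maximal run of letters $W$. A *busy period* is a maximal sequence of sublots $q,\ldots,k$ with $d_{q+1}=\dots=d_k=0$.

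We use the constants

$$r=p_2/p_1,\qquad P=p_1+2p_2,\qquad \sigma=s_2/p_2,\qquad \tau=s_1/P$$

and the affine functions

$$t(x)=\frac{p_2x+s_2-s_1}{p_1},\qquad \Delta(x)=x-t(x),\qquad \varphi(x)=\sigma-\Delta(x).$$

Here $t(x)$ is the size of a tight successor of a non-waiting sublot of size $x$. The function $t$ is increasing, $\Delta$ has slope $1-r$, and $\Delta(t(x))=r\Delta(x)$. From (1) we obtain

$$x_i-x_{i+1}=\Delta(x_i)+\frac{w_{i+1}-w_i-d_{i+1}}{p_1} \tag{2}$$

and

$$F(x)=\frac{p_1n^2}{2}+s_2n+\sum_i\Big(\frac P2x_i^2+is_1x_i\Big)+\sum_ix_iw_i. \tag{3}$$

We first bound the number of sublots artificially. Call $x$ *$N$-optimal* if it minimizes $F$ over the simplex $\{x\in\mathbb R^N: x\ge0,\ X_N=n\}$. Deleting an empty sublot advances every later completion time by at least $\min\{s_1,s_2\}$. Hence the positive entries $x_1,\ldots,x_b$ of an $N$-optimal vector come first. Unless stated otherwise, words and busy periods refer to these $b$ sublots.

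As in Alfieri et al. (2021), we may treat the $C_i$ as variables subject to

$$C_i\ge A_i+s_2+p_2x_i\quad(i\ge1),\qquad C_i\ge C_{i-1}+s_2+p_2x_i\quad(i\ge2).$$

The slacks of these precedence and capacity constraints are $w_i$ and $d_i$. All constraints are linear, so the Karush–Kuhn–Tucker conditions hold at an $N$-optimal vector. That is, there are multipliers $\lambda_i,\mu_i\ge0$ and $\theta$, with $\mu_1=\mu_{N+1}=0$, such that

$$\lambda_iw_i=\mu_id_i=0,\qquad x_i=\lambda_i+\mu_i-\mu_{i+1}, \tag{4}$$

$$C_i+p_1\sum_{j\ge i}\lambda_j+p_2(\lambda_i+\mu_i)\ge\theta,\quad\text{with equality for } i\le b. \tag{5}$$

By backward induction, (4) gives $\lambda_i=\mu_i=0$ for $i>b$. Put $z_i=\lambda_i-x_i=\mu_{i+1}-\mu_i$. A busy period $q,\ldots,k$ has $\mu_q=\mu_{k+1}=0$, and therefore

$$\sum_i\lambda_i=n,\qquad z_q\ge0\ge z_k\quad\text{for every busy period } q,\ldots,k. \tag{6}$$

Let $1\le i<b$. We subtract consecutive equations (5), using $C_{i+1}-C_i=d_{i+1}+s_2+p_2x_{i+1}$ and $\lambda_i+\mu_i=x_i+\mu_{i+1}$. This gives

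$$x_i-x_{i+1}=\sigma+\lambda_{i+1}-\frac{\lambda_i}{r}+\frac{d_{i+1}}{p_2}. \tag{7}$$

Equating (2) and (7) yields

$$\frac{w_{i+1}}{p_1}-\lambda_{i+1}-\Big(\frac1{p_1}+\frac1{p_2}\Big)d_{i+1}=\frac{w_i}{p_1}-\frac{\lambda_i}{r}+\varphi(x_i). \tag{8}$$

Adding $p_1$ times (2) to $p_2$ times (7) yields

$$P(x_i-x_{i+1})=s_1+w_{i+1}-w_i+p_2z_{i+1}-p_1z_i. \tag{9}$$

**Lemma 1** *Let $x$ be $N$-optimal and $1\le i<b$.*

*(a) Suppose $w_i>0$. Then $x_{i+1}\le x_i-\sigma$. If $w_{i+1}>0$, equality holds and $w_{i+1}=w_i+p_1\varphi(x_i)$. If $w_{i+1}=0$, then $\varphi(x_i)<0$.*

*(b) If $w_i=0<w_{i+1}$, then $x_i-\sigma\le x_{i+1}<t(x_i)$, $\ 0\le\lambda_i<r\varphi(x_i)$, and $w_{i+1}\le p_1\varphi(x_i)$.*

*(c) If $w_i=w_{i+1}=d_{i+1}=0$, then $x_{i+1}=t(x_i)$ and $\lambda_i=r(\lambda_{i+1}+\varphi(x_i))$.*

*(d) If $d_{i+1}>0$, then $x_{i+1}<x_i$, $\ \Delta(x_i)>\tau$, and*

$$x_i-x_{i+1}=\tau+\frac{p_1\mu_i+p_2\mu_{i+2}-w_i}{P}. \tag{10}$$

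*Proof* A waiting sublot $j$ has $\lambda_j=d_j=0$. With this, parts (a)–(c) are read off from (2), (7) and (8).

In (d) we have $w_{i+1}=\mu_{i+1}=0$, so (9) becomes (10). Comparing with (2) and using $P>p_1$, we get

$$\Delta(x_i)\ge\tau-\frac{w_i}{P}+\frac{w_i+d_{i+1}}{p_1}>\tau.$$

Finally, $x_{i+1}<x_i$ follows from (10) if $w_i=0$ and from (a) otherwise. ∎

## 3 The structure of optimal schedules

### 3.1 Queues and phases

The next lemma restricts how a busy period with several sublots can begin.

**Lemma 2** *If $q,\ldots,k$ is a busy period of an $N$-optimal schedule and $k>q$, then $r^j\Delta(x_q)\le\tau$ for some $0\le j<k-q$.*

*Proof* Suppose not. We show by induction on $i=q,\ldots,k$ that $w_i=0$, $\Delta(x_i)=r^{i-q}\Delta(x_q)$ and $z_i\ge0$, with $z_i>0$ for $i>q$. This holds for $i=q$ by (6).

Assume it for some $i<k$. Then (2) reads $x_i-x_{i+1}=\Delta(x_i)+w_{i+1}/p_1$, and (9) gives

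$$p_2z_{i+1}=p_1z_i+P\big(\Delta(x_i)-\tau\big)+\Big(\frac P{p_1}-1\Big)w_{i+1}>0.$$

Hence $\lambda_{i+1}>0$, so $w_{i+1}=0$ and $x_{i+1}=t(x_i)$. This completes the induction. The conclusion $z_k>0$ contradicts (6). ∎

**Theorem 1** *For every $N$, the word of every $N$-optimal schedule has the form*

$$I^e\,T^a\,W^m\quad\text{if } p_1\ge p_2,\qquad\qquad T^a\,W^m\,T^c\,I^e\quad\text{if } p_1\le p_2,$$

*with nonnegative exponents. In particular, there is at most one queue. Moreover, the sizes increase strictly up to some sublot, possibly the first, and never increase after it.*

*Proof* We distinguish two cases.

*Case 1: $p_1\ge p_2$.* Here $r\le1$, $\Delta$ is nondecreasing and $\varphi$ is nonincreasing. Suppose that some sublot waits, and let $f+1$ be the first one. Lemma 1(b) gives $\Delta(x_f)<\sigma$ and $x_{f+1}<t(x_f)$. Hence $\Delta(x_{f+1})\le r\Delta(x_f)<\sigma$, that is, $\varphi(x_{f+1})>0$.

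If $w_i>0$, $\varphi(x_i)>0$ and $i<b$, then Lemma 1(a) gives $w_{i+1}>w_i$ and $x_{i+1}<x_i$, so $\varphi(x_{i+1})>0$. By induction the queue lasts until sublot $b$, and

$$w_1\le\dots\le w_b,\qquad \varphi(x_i)>0\ \text{ whenever } w_i>0. \tag{11}$$

It remains to exclude the factor $TI$. Such a factor would give a busy period $q,\ldots,k$ without waiting, with $k>q$ and $d_{k+1}>0$. By Lemma 1(c) and (d), $r^{k-q}\Delta(x_q)=\Delta(x_k)>\tau$. Since $r\le1$, this contradicts Lemma 2.

*Case 2: $p_1\le p_2$.* Now $r\ge1$, $\Delta$ is nonincreasing and $\varphi$ is nondecreasing. If $d_q>0$, Lemma 1(d) gives $\Delta(x_q)\ge\Delta(x_{q-1})>\tau$. By Lemma 2, sublot $q$ forms a busy period on its own. Hence a letter $I$ is followed only by letters $I$.

Suppose that a queue ends at sublot $l<b$. By Lemma 1(a), $w_{l+1}=0$ and $\varphi(x_{l+1})\le\varphi(x_l)<0$. Consider any $i<b$ with $w_i=0$ and $\varphi(x_i)<0$. By Lemma 1(b), sublot $i+1$ does not wait. If it is tight, then $x_i-x_{i+1}=\Delta(x_i)>\sigma$, and so $\varphi(x_{i+1})<0$ as well. Thus no further queue occurs.

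*Unimodality.* Let $x_{i+1}>x_i$ with $i\ge2$. Lemma 1(a) and (d) force $w_i=d_{i+1}=0$. Applying (2) at $i$ and at $i-1$ gives

$$t(x_i)\ge x_{i+1}>x_i\ge t(x_{i-1}),$$

and hence $x_i>x_{i-1}$. ∎

In the second form we take $c=0$ whenever $m=0$. The theorem shows that at most one sublot is pivotal for any sublot other than itself.

### 3.2 The number of sublots

Let $(p,s)=(p_1,s_1)$ if $p_1>p_2$, and let $(p,s)=(p_2,s_2)$ otherwise. Put $B=\lceil\sqrt{6np/s}\,\rceil$.

**Lemma 3** *Every $N$-optimal schedule has $b\le B$. If $p_1>p_2$, its last $k$ sublots have total size greater than $\tau k(k-1)/2$, for each $1\le k\le b$.*

*Proof* Let $p_1\le p_2$. By (7), the positive numbers $x_i+\lambda_i$ fall by at least $\sigma$ at each step. Their sum is $2n$, so $b(b-1)<4n/\sigma$.

Let $p_1>p_2$. By (9), the quantity

$$K=Px_i+w_i+is_1+p_2\mu_{i+1}-p_1\mu_i$$

is the same for all $i\le b$. Since $\mu_b\le x_b$, we have $K>w_b+bs_1$. Now sum the expression over the last $k$ sublots, whose total size we denote by $S$. The terms in $\mu$ have a nonpositive sum, and $w_i\le w_b$ by (11). Hence

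$$k(w_b+bs_1)<PS+kw_b+s_1\sum_{i=b-k+1}^{b}i,$$

which says that $S>\tau k(k-1)/2$. For $k=b$ we get $b(b-1)<2n/\tau\le6np_1/s_1$.

In both cases $(b-1)^2<6np/s$, so $b\le B$. ∎

Consequently, optimal schedules exist when the number of sublots is free, and they are the $N$-optimal schedules for any $N\ge B$. From now on we take $N>B$. Conditions (5) for $i=b$ and $i=b+1$ then give the terminal inequality

$$p_2x_b+p_1\lambda_b\le s_2+d_{b+1}\le\max\{s_1,s_2\}, \tag{12}$$

where $d_{b+1}=(s_1-s_2-w_b-p_2x_b)^+$.

### 3.3 The discrete variant

Theorem 1 has no counterpart for integral sizes.

**Proposition 1** *Let $j\ge1$, $n=3j+2$, $p_1=3$, $s_2=4$ and $s_1=p_2=\eta$. For all sufficiently small $\eta>0$, the unique optimal schedule with positive integral sizes is $(1,1,2,1,2,1,\ldots,2,1)$. Its word is $W(IW)^j$, so it has $(n+1)/3$ queues.*

*Proof* First let $\eta=0$. Then $w_i=(w_{i-1}+4-3x_i)^+$ is an integer. By (3), $F$ equals a constant plus $\sum_ih_i$, where

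$$h_i=\tfrac32x_i(x_i-2)+x_iw_i.$$

We have $h_1\ge-\frac32$. Call a sublot $i\ge2$ *cheap* if $x_i=1$ and $w_{i-1}=0$. Cheap sublots have $h_i=-\frac12$, and all other sublots $i\ge2$ have $h_i\ge0$.

Pair each cheap sublot with its predecessor. The pairs are disjoint, because a cheap sublot waits and its predecessor does not. A non-waiting sublot other than the first has size at least 2. Hence every pair holds at least three items, except possibly an initial pair $(1,1)$.

There are therefore at most $j+1$ cheap sublots, and only the stated schedule can have that many. It does have that many, and it attains the lower bound $-\frac32-\frac12(j+1)$. So it is the unique optimum, and each of its sublots $i\ge2$ has $w_i=1$ or $d_i=1$. Since there are finitely many schedules, both its unique optimality and its word persist for small $\eta>0$. ∎

## 4 An exact algorithm

We return to the continuous variant. A schedule will be described by the exponents of a word and at most four sublot sizes. Comparisons count as arithmetic operations.

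**Theorem 2** *An optimal continuous schedule and its value can be computed with $O(B^4)=O((1+np/s)^2)$ arithmetic operations. For fixed $p_1,p_2,s_1,s_2>0$ and $n\ge2$, $O(\log n)$ operations suffice, and $O(1)$ words have to be examined if $p_1\ge p_2$. If the fixed data are rational and $n$ is an integer, the running time is polynomial in $\log n$.*

The first statement is proved in Sect. 4.1 and the others in Sect. 4.2.

### 4.1 Optimizing for a given word

An *orbit* is a sequence $y,t(y),t(t(y)),\ldots$, and a *$\delta$-progression* is a sequence $y,y-\delta,y-2\delta,\ldots$. If sublots $i$ and $i+1$ each form a busy period, then $x_i-x_{i+1}=\tau$ by (10). Together with Lemma 1(a) and (c), this splits an optimal schedule into the following segments.

| Word | Segments, in order |
|---|---|
| $I^eT^aW^m$ | $\tau$-progression of length $e$; orbit of length $a+1$; $\sigma$-progression of length $m$ |
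| $T^aW^mT^cI^e$ | orbit of length $a+1$; $\sigma$-progression of length $m$; orbit of length $c$; $\tau$-progression of length $e$ |

Fix a word, of the first form if $p_1>p_2$ and of the second otherwise. Let $y$ be the vector of the first sizes of the nonempty segments. It has at most four entries, and every $x_i$ is an affine function of $y$.

Define $\hat C_i=\hat C_{i-1}+s_2+p_2x_i$ if sublot $i$ has the letter $W$, and $\hat C_i=A_i+s_2+p_2x_i$ otherwise. For $i\ge2$, put $g_i=\hat C_{i-1}-A_i$. By (1), the $\hat C_i$ are the true completion times if $g_i\ge0$ at every letter $W$ and $g_i\le0$ at every other letter.

We impose the following linear constraints on $y$:

1. the sizes sum to $n$;
2. the first and last sizes of each segment are nonnegative;
3. the sign condition on $g_i$ holds at the first, second and last sublot of each segment, where defined;
4. if $p_1>p_2$ and $m\ge1$, then $\varphi\ge0$ at the first size of the $\sigma$-progression.

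An optimal schedule with the given word satisfies them all, the last one by (11).

Conversely, these constraints imply all the omitted ones. The sizes are monotone within a segment. From the second sublot of a segment onward, $g_i$ is zero in an orbit and affine in $i$ in a $\tau$-progression. In the $\sigma$-progression we have $g_{i+1}-g_i=p_1\varphi(x_i)$. There $g_i$ is concave in $i$ if $p_1\le p_2$, and it is nondecreasing by the fourth constraint if $p_1>p_2$.

We thus obtain a polytope in at most four variables, with $O(1)$ constraints, on which $F$ is a quadratic polynomial. All coefficients are built from sums $\sum_{j<\ell}j^ur^{vj}$ with $u\le3$ and $v\le2$. Here $\ell$ is at most a segment length, and $v>0$ occurs only for orbits. These sums have closed forms, so they take $O(1)$ operations once the powers of $r$ have been tabulated up to the longest orbit.

The quadratic need not be convex, but it can still be minimized with $O(1)$ operations. Take a minimizer that lies in a face of least dimension. It is a stationary point on the affine hull of that face. It is the only one, since otherwise the quadratic would be constant along a line leading to a smaller face. It therefore suffices to solve one linear system for each subset of the constraints and to keep the best feasible point.

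By Theorem 1 and Lemma 3, only $O(B^4)$ words can be optimal. Taking the best solution over these words proves the first statement of Theorem 2.

### 4.2 Fixed machine data

We now locate the exponents of an optimal word. The implied constants in this subsection depend only on $p_1,p_2,s_1,s_2$. By (12) and Lemma 3, we have $x_b,\lambda_b=O(1)$ and $b=O(\sqrt n)$.

*Case 1: $p_1>p_2$.* The last busy period starts at $q=e+1$. Put $L=s_2/(p_1-p_2)$, and note that $t(x)<x$ for $x\ge L$. We claim that

$$q<b\quad\Longrightarrow\quad x_i\le L\ \text{ for all } i\ge q. \tag{13}$$

By Lemma 1(a)–(c), it is enough to prove $x_q\le L$. Suppose $x_q>L$. We show by induction that $x_i\le x_q$ and $x_i+\lambda_i\ge2x_q$ for $q\le i\le b$. This holds at $q$ by (6). If it holds at $i<b$, then $\lambda_i>L$. Hence $w_i=0$ and $x_{i+1}\le t(x_i)<x_q$, and (7) gives

$$x_{i+1}+\lambda_{i+1}=x_i+\lambda_i+\frac{(p_1-p_2)\lambda_i-s_2}{p_2}>2x_q.$$

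At sublot $b$ we obtain $\lambda_b>x_b$, contrary to (6). This proves (13).

Thus all sizes in the last busy period are $O(1)$, and the second part of Lemma 3 gives $a+m=O(1)$. Also $\mu_{q+1}\le\sum_{i>q}x_i=O(1)$, so (10) gives $x_e=O(1)$ if $e\ge1$. Summing the sizes, we find $n=\tau e^2/2+O(e+1)$, and hence $e=\sqrt{2n/\tau}+O(1)$. This leaves $O(1)$ words.

*Case 2: $p_1<p_2$.* Put $f=a+1$ and $l=f+m$, and let $x^*$ be the zero of the decreasing function $\Delta$. If $l<b$, then $\Delta(x_l)>0$ by Lemma 1(a) or (d), so $x_l<x^*$. Hence $x_l=O(1)$, whether or not $l=b$. By Lemma 1 and the proof of Theorem 1, the sizes fall by at least $\min\{\sigma,\tau\}$ at each step from $l$ onward. So $c+e=O(1)$, and these sublots have total size $O(1)$.

In the first orbit, $\Delta(x_i)=r^{i-f}\Delta(x_f)\le r^{i-f}\Delta(0)$. Hence there is a constant $j_0\ge1$ such that $\varphi(x_i)\ge\sigma/2$ for $i\le f-j_0$. If $f>j_0$, Lemma 1(c) and (6) give

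$$n\ge\lambda_1\ge r^{f-j_0}\sigma/2.$$

Therefore $a=O(\log n)$.

Lemma 1(a) and (b) give $x_f\le x_l+m\sigma$. Since $x_i=x^*+r^{i-f}(x_f-x^*)$ for $i\le f$, the first orbit has total size $O(m+\log n)$. Thus $n=\sigma m^2/2+O(m+\log n)$, and

$$m=\sqrt{2n/\sigma}+O(1). \tag{14}$$

This leaves $O(\log n)$ words.

*Case 3: $p_1=p_2$.* The word has both forms in Theorem 1, so it is $I^e$ or $T^aW^m$. In the first case the schedule is a $\tau$-progression, and $e=\sqrt{2n/\tau}+O(1)$.

In the second case, (7) shows that $x_i+\lambda_i$ falls by exactly $\sigma$ at each step. These numbers sum to $2n$, so $b=2\sqrt{n/\sigma}+O(1)$. The function $\varphi$ is now a constant. With $f=a+1$, we have $\lambda_i=0$ for $i>f$ and $\lambda_i=\lambda_{i+1}+\varphi$ for $i<f$. Also $\lambda_f=O(1)$, by Lemma 1(b) or (12). Hence (6) gives $n=\varphi a^2/2+O(a+1)$. If $\varphi>0$, then $a=\sqrt{2n/\varphi}+O(1)$. If $\varphi\le0$, then $n=O(\sqrt n)$, so $n$ and $b$ are bounded. This leaves $O(1)$ words.

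The integer parts of the square roots can be found by bisection with $O(\log n)$ operations. If $r\ne1$, all orbits have length $O(\log n)$, so the table of powers has this length too. For rational data and integral $n$, all numbers that occur have $O(\log n)$ bits. This completes the proof of Theorem 2. ∎

## 5 Single bottleneck schedules

We formalize the property used by Bukchin et al. (2002) as follows. A schedule has a *single bottleneck* if no sublot waits, or if $M_2$ is never idle between sublots. Equivalently, its word does not contain both $W$ and $I$.

**Theorem 3** *Every optimal continuous schedule has a single bottleneck in each of the following cases:*

*(i) $p_1=p_2$;*

*(ii) $p_1>p_2$ and $s_1\ge\frac32s_2$;*

*(iii) $p_1<p_2$ and $s_1\le2s_2$.*

*Proof* Case (i) was settled in Case 3 of Sect. 4.2.

For (ii), drop the last sum in (3). The resulting lower bound on $F$ is strictly convex. Its unique minimizer over the simplex is $x_i=(\xi-i\tau)^+$ for a suitable $\xi$. Since $p_2\tau\le s_1/3$, consecutive positive sizes satisfy

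$$p_1\big(x_{i+1}-t(x_i)\big)=(p_1-p_2)x_{i+1}+s_1-s_2-p_2\tau\ge\tfrac23s_1-s_2\ge0.$$

So no nonempty sublot waits, the bound is attained, and this schedule is the unique optimum.

For (iii), suppose that both $W$ and $I$ occur. By Theorem 1, the queue ends at some $l<b$. Lemma 1(a) gives $x_l>\sigma$ and $\varphi(x_l)<0$. But $\varphi$ is increasing and $\varphi(\sigma)=(2s_2-s_1)/p_1\ge0$, a contradiction. ∎

The theorem applies to the continuous versions of 23 of the 40 benchmark instances listed by Alfieri et al. (2021). Case (ii) covers instances 1, 2, 4, 5, 21–23 and 25. Case (iii) covers instances 11–16, 18–20, 31–35 and 39.

The next result, proved in Appendix A, shows that neither constant in Theorem 3 can be improved. It also shows that no phase in Theorem 1 can be omitted or bounded in length by an absolute constant.

**Theorem 4** *Fix $s_1,s_2>0$, $p_2=1$ and an integer $R\ge1$. For every sufficiently small $\varepsilon>0$ the following hold.*

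*(i) If $s_1<\frac32s_2$ and $p_1=1+\varepsilon$, then for some real $n>0$ every optimal word is $I^eT^aW^m$ with $e,a,m\ge R$.*

*(ii) If $s_1>2s_2$ and $p_1=1-\varepsilon$, then for some real $n>0$ every optimal word is $T^aW^mT^cI^e$ with $a,m,c,e\ge R$.*

The lot size can be made an integer by changing the unit of size, which preserves $p_1/p_2$ and the setup times. Part (i) includes the range $s_2<s_1<\frac32s_2$. Thus an optimal schedule may have a long queue in front of $M_2$ even though $M_2$ has both the shorter processing time and the shorter setup.

## 6 Conclusions

With fractional sizes, an optimal schedule has at most one queue, and it consists of at most four arithmetic or shifted geometric progressions. This reduces the continuous problem to quadratic programs in at most four variables. For fixed machine data, only $O(\log n)$ of them have to be solved.

The constants in the logarithmic bound depend on the machine data. We have therefore not obtained an algorithm that is polynomial in the binary length of all five input numbers. It would also be of interest to know whether the number of queues stays bounded in the continuous problem on three or more machines.

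## Appendix A: Proof of Theorem 4

### A.1 A uniqueness lemma

**Lemma 4** *If $p_1<p_2$ and $s_1>2s_2$, the optimal schedule is unique, and its largest waiting time $H(n)$ is a continuous function of $n$.*

*Proof* In this proof, words and busy periods include the empty sublots $b+1,\ldots,N$.

We first observe that $w_{i+1}-d_{i+1}<w_i$ for $b\le i<N$. This is clear if $d_{i+1}>0$. Otherwise $p_2x_i\le s_2$, by (12) if $i=b$ and trivially if $i>b$, and so $w_{i+1}=w_i+p_2x_i+s_2-s_1<w_i$. Hence the extended word still has the form $T^aW^mT^cI^e$. Its first $W$, if any, and its largest waiting time belong to nonempty sublots.

Let $x$ and $x'$ be optimal, with first busy periods of lengths $k\le k'$. Put $\delta_i=x'_i-x_i$ and $D_i=X'_i-X_i$, and use the multipliers of $x$. By (4) and summation by parts,

$$\sum_ix_i(C'_i-C_i)=\sum_i\delta_i\Big(p_1\sum_{j\ge i}\lambda_j+p_2(\lambda_i+\mu_i)\Big)+\sum_i(\lambda_iw'_i+\mu_id'_i).$$

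We have $\sum_i\delta_i=0$, and $\delta_i\ge0$ for $i>b$. Also $\lambda_i=x_i$ for $i>k$. Therefore (5) gives

$$F(x')-F(x)\ge\sum_{i>k}x_iw'_i+\sum_i\delta_i(C'_i-C_i).$$

Here $C'_i-C_i=p_1\delta_1+p_2D_i$ for $i\le k$, and $C'_i-C_i=p_1D_i+p_2\delta_i+w'_i$ for $i>k$. We substitute these expressions, drop the nonnegative terms $x'_iw'_i$, and use $2\delta_iD_i=D_i^2-D_{i-1}^2+\delta_i^2$. The result is

$$0\ge(p_2-p_1)D_k^2+2p_1D_k\delta_1+p_2\sum_{i\le k}\delta_i^2+P\sum_{i>k}\delta_i^2. \tag{15}$$

Let $f\le k$ be the largest index such that none of the sublots $1,\ldots,f$ waits in either schedule. Then $\delta_i=r^{i-1}\delta_1$ for $i\le f$. If $f=k$, we have $D_k\delta_1\ge0$, and (15) forces $x'=x$.

If $f<k$, then $f+1$ is the first waiting sublot of one of the two schedules. Denote its sizes by $y_i$ and its multipliers by $\bar\lambda_i$. The hypotheses on the data give $t(y)\le ry$ and $\varphi(y)\le(r-1)y$. By (6) and Lemma 1(b) and (c),

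$$y_1\le\bar\lambda_1<\sum_{i=1}^fr^i\varphi(y_i)\le r(r-1)Q\,y_1,\qquad\text{where } Q=\sum_{i=1}^fr^{2i-2}.$$

So $r(r-1)Q>1$, which means that the form $(r-1)D_k^2+2D_k\delta_1+rQ\delta_1^2$ is positive definite. The right-hand side of (15) is $p_1$ times this form plus positive multiples of $\delta_i^2$ for all $i>f$. Again $x'=x$.

On a bounded range of $n$, one value of $N$ can be used throughout. The optimal vector is then the unique minimizer of a continuous function over a continuously varying simplex. It is therefore continuous in $n$, and so is $H(n)$. ∎

In the rest of the appendix we let $\varepsilon\to0$, and implied constants are independent of $\varepsilon$. By (12), $x_b,\lambda_b=O(1)$. To show that an exponent tends to infinity, we assume that it is bounded along a subsequence and derive a contradiction.

### A.2 Proof of part (i)

For each $\varepsilon$, Case 1 of Sect. 4.2 allows us to choose $n$ such that $e\ge R$ in every optimal schedule. Take any such schedule, and put $q=e+1$ and $f=q+a$.

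Since $d_q>0$, we have $x_q>t(x_{q-1})$. Lemma 1(d) then gives $\Delta(x_q)>r\Delta(x_{q-1})>r\tau$, that is,

$$\varepsilon x_q>s_2-s_1+\tau\ \longrightarrow\ s_2-\tfrac23s_1>0.$$

Thus $x_q\to\infty$, and $q<b$ for small $\varepsilon$. By (13), $x_i\le s_2/\varepsilon$ for $i\ge q$, and hence $\varphi(x_i)=O(1)$ for these $i$. Lemma 1(b) or (12) gives $\lambda_f=O(1)$.

If $a$ were bounded, Lemma 1(c) would give $\lambda_q=O(1)$, contrary to $\lambda_q\ge x_q$. So $a\to\infty$.

Suppose that $m$ is bounded. Then $x_f\le x_b+m\sigma$, and so $x_f$, $z_f$ and $\mu_{f+1}$ are bounded in absolute value by a constant $M$. Fix $j$. For $f-j\le i<f$, Lemma 1(c) shows that $x_i$ and $\lambda_i$ stay bounded, and that

$$x_i-x_{i+1}\to s_1-s_2,\qquad\lambda_i-\lambda_{i+1}\to2s_2-s_1.$$

Hence $z_i-z_{i+1}\to3s_2-2s_1>0$, and

$$\mu_{f-j}=\mu_{f+1}-\sum_{i=f-j}^fz_i\le(j+2)M-(3s_2-2s_1)\frac{j(j+1)}2+o(1).$$

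For a large fixed $j$ this is eventually negative, which is impossible. So $m\to\infty$. ∎

### A.3 Proof of part (ii)

Put $\kappa=s_1-2s_2>0$ and

$$\gamma_i=p_1\varphi(x_i)=\varepsilon x_i-\kappa-\varepsilon\sigma.$$

By Lemma 1(a), the positive waiting times within the queue have constant second difference $-\varepsilon\sigma$. Looking at the middle of the queue, we get

$$H(n)\ge\varepsilon\sigma\,m(m-2)/8. \tag{16}$$

For fixed $\varepsilon$, we have $H(n)=0$ when $n$ is so small that $B=1$, and $H(n)\to\infty$ as $n\to\infty$ by (14) and (16). By Lemma 4, we can choose $n$ with $H(n)=1$. Then $m\ge1$, and (16) gives $m=O(\varepsilon^{-1/2})$. Put $f=a+1$, $l=f+m$ and $k=l+c$.

*The exponent $m$.* By Lemma 1(a) and (b), we have $\gamma_f>0$ and $\gamma_{i+1}\ge\gamma_i-\varepsilon\sigma$ for $f\le i<l$. Hence $\gamma_l>-m\varepsilon\sigma$, which tends to zero, and so $x_l\to\infty$. It follows that $l<b$ for small $\varepsilon$, and then $\gamma_l<0$ by Lemma 1(a). Consequently

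$$|\gamma_i|\le m\varepsilon\sigma=o(1)\qquad(f\le i\le l).$$

Since $w_{i+1}\le w_i+\gamma_i$ for $f\le i<l$, we obtain $1=H(n)\le m^2\varepsilon\sigma$. So $m\to\infty$.

*The exponent $a$.* Since $\gamma_f=o(1)$, we have $x_f\to\infty$, $\Delta(x_f)=O(1)$ and, by Lemma 1(b), $\lambda_f=o(1)$. If $a$ were bounded, Lemma 1(c) would give $x_1=x_f+O(1)$ and $\lambda_1=O(1)$, contrary to $\lambda_1\ge x_1$. So $a\to\infty$.

*The exponent $c$.* For $l\le i<b$ we have $w_{i+1}=0$ and $\varphi(0)\le\varphi(x_i)<0$. By (2),

$$0<x_i-x_{i+1}\le\Delta(x_i)=O(1). \tag{17}$$

Suppose that $c$ is bounded. Then $x_k\to\infty$ by (17), so $k<b$ eventually. Starting from $\lambda_l=0$, equation (8) gives $\lambda_k=O(1)$. Hence $\mu_k=x_k-\lambda_k\to\infty$. On the other hand, (10), (17) and $w_k\le1$ give $\mu_k=O(1)$, a contradiction. So $c\to\infty$.

*The exponent $e$.* Suppose that $e$ is bounded. Then $x_k=O(1)$ by (17). Fix $j$. For small $\varepsilon$, the sublots $k-j,\ldots,k$ are tight and have bounded sizes, so $\varphi(x_i)\to-\kappa$ for each of them. Lemma 1(c) gives $\lambda_{i+1}=\lambda_i/r-\varphi(x_i)$, and hence $\lambda_k\ge j\kappa-o(1)$. As $j$ is arbitrary, this contradicts $\lambda_k\le x_k$. So $e\to\infty$. ∎
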